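# Polynomial-time goodness-of-fit for every exponential family, and the cost of outliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study goodness-of-fit testing for an arbitrary $d$-parameter exponential family on $N$ letters, from a sample that may be much smaller than $N$. We give a polynomial-time estimator that uses nearly $d$ observations, names a set of probability close to one, and estimates every letter probability in that set to a small relative error. No regularity condition is imposed on the family or the parameter. This yields a polynomial-time test that detects departures of size $\delta$ from $O(\sqrt N/\delta^2)+\tilde O(d/\delta^2)$ observations. We also determine the worst-case sample size, up to logarithmic factors, when a fraction $\epsilon$ of the data is corrupted. The test remains efficient for $\epsilon$ up to nearly $\delta^2/d$, whereas tolerating a constant $\epsilon$ is NP-hard.**

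## I. Introduction

Let $Z_1,Z_2,\dots$ be i.i.d. observations with law $\mu$ on an alphabet $\mathsf Z$ of size $N$, and let $\mathcal E$ be an exponential family with $d$ parameters. How many observations does it take to decide whether $\mathcal E$ fits the data? The classical test thresholds the divergence between the empirical distribution and the maximum-likelihood (ML) fit. Unnikrishnan [1] analyzed this statistic when a fraction $\epsilon$ of the data are outliers. His thresholds are asymptotic and depend on the smallest letter probability, and he asked for bounds free of that dependence.

In a large contingency table most letters are never seen, so such asymptotics do not apply. A single distribution can still be tested against alternatives at distance $\delta$ with $\Theta(\sqrt N/\delta^2)$ observations [2], [3]. For a family, the obstacle is the error of the fit. A fit that is accurate in divergence can be wrong by a large factor on a small unknown set of letters, and tolerating all such errors costs $\Omega(N/\log N)$ observations [4].

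In this paper we show that, in every exponential family, a small set containing all these letters can be found in polynomial time from nearly $d$ observations. Testing the family then costs no more than testing one distribution plus estimating $d$ parameters, up to a logarithmic factor on the latter. This bound on the sample size continues to hold in the presence of outliers.

The closest earlier results concern models that factorize. Acharya, Daskalakis and Kamath [3] test product distributions with $O((\sqrt N+d)/\delta^2)$ observations, and Arora et al. [5] treat Bayesian networks of bounded degree. Both estimate each factor by counting, which is not possible in a general log-linear model. We follow their plan of fitting, discarding a light set, and testing. Canonne et al. [6] found the cost of corruption for a single distribution. Inserting a fit that is accurate in total variation into their test gives $\tilde O(N^{2/3}d^{1/3})$ for a general family and fixed $\delta$. See [7] for a survey. On the estimation side, normal approximations in growing dimension [8] and higher-order bias reduction [9] require moment or smoothness conditions, which we avoid.

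Section II states the problem, Section III gives the results, and Section IV concludes. The main proofs are in the appendix. For a measure $\nu$ we write $|\nu|$ for its mass and $\|v\|_\nu^2=\sum_z\nu(z)v(z)^2$. Total variation distance is $\mathrm{TV}$, and $H^2(\nu,\nu')=\sum_z(\sqrt{\nu(z)}-\sqrt{\nu'(z)})^2$. The number $x$ clipped to $[-t,t]$ is $[x]_t$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O$ hides logarithmic factors.

## II. Problem Setup

Let $\pi$ have full support, let $\psi:\mathsf Z\to\mathbb R^d$ be arbitrary with $1\le d\le N$, and put
$$\mathcal E=\{\pi_\theta:\theta\in\mathbb R^d\},\qquad \pi_\theta(z)\propto\pi(z)e^{\theta^T\psi(z)}.$$
We wish to distinguish
$$\mathcal H_0^\epsilon:\ \mathrm{TV}(\mu,p)\le\epsilon\ \text{ for some }p\in\mathcal E,\qquad 
\mathcal H_1^\delta:\ \mathrm{TV}(\mu,p)\ge\delta\ \text{ for all }p\in\mathcal E. \tag{1}$$
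The null hypothesis contains all the contaminated laws $(1-\epsilon)\pi_\theta+\epsilon\xi$ of [1]. A test *solves* (1) if both worst-case error probabilities are at most $1/4$. Repetition lowers them to any $\alpha$ at the cost of a factor $O(\log(1/\alpha))$.

For statements about running time, $\pi$ and $\psi$ are given as tables of rational numbers. We count real arithmetic operations, including rounding, $\exp$, $\log$, symmetric eigendecompositions, and draws of standard random variables. *Polynomial* means polynomial in the length of the tables and the stated sample size. Statements about sample size hold for all real $\pi,\psi$.

## III. Finite-sample analysis

We start from a version of the standard bracketing bound for the ML estimate [10].

**Lemma III.1.** *Let $m\ge1000$.*

(i) *$\mathcal E$ can be partitioned into $e^{O(d\log(mN))}$ classes of TV-diameter at most $3/m$.*

(ii) *From $m$ observations of $p\in\mathcal E$ one can compute in polynomial time a $q\in\mathcal E$ such that $H^2(p,q)=O(d\log(mN)/m)$ with probability at least $0.99$.*

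*Proof:* Put $J=\lceil m\log(m^2N)\rceil$ and classify $p'\in\mathcal E$ by the integers $j(z)=\min(J,\lfloor-m\log p'(z)\rfloor)$. The classes are cut out by $NJ$ hyperplanes in dimension $d+1$, which gives the count. All members of a class lie below $U=e^{-j/m}$, and $|U|\le1+3/m$. This proves (i).

Now take the class of $p$. With probability at least $1-1/m$, every observed letter has $j(z)<J$. The closed linear inequalities defining the class have a solution $\log\pi+\theta_0+\theta^T\psi$ with $\log(1+\|\theta\|)$ polynomially bounded. After normalization, its likelihood is at least $e^{-4}$ times that of $p$. The ellipsoid method, applied to the concave log-likelihood on a ball, therefore finds a $q$ with likelihood ratio at least $e^{-5}$.

For fixed $U$, Markov's inequality for $\prod_i\sqrt{U(Z_i)/p(Z_i)}$ shows that $\prod_iU(Z_i)/p(Z_i)\ge e^{-5}$ has probability at most $e^{4-mH^2(p,U)/2}$. Take a union bound over classes, and use $H^2(q,U)\le3/m$ for the class of $q$. ∎

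Our first main result replaces this average accuracy by accuracy at every letter of a known set.

**Theorem III.2.** *Let $0<\gamma,\eta\le1/2$. There is a randomized polynomial-time algorithm that takes*
$$\frac{d}{\eta\gamma^2}\,\log^{O(1)}\frac{N}{\eta\gamma}$$
*observations from any $p\in\mathcal E$ and returns a set $A\subset\mathsf Z$ and a function $\hat p$ such that, with probability at least $0.95$,*
$$p(A)\ge1-\eta\qquad\text{and}\qquad\max_{z\in A}\Big|\log\frac{\hat p(z)}{p(z)}\Big|\le\gamma .$$

The idea is to make the estimation error a pivot. Write $p=qe^f$, and let $g$ be the current estimate of $f$. If we keep an observation $z$ with probability proportional to $e^{-g(z)}$, the retained data have intensity proportional to $qe^{f-g}$. This depends on $f$ only through the error $f-g$. When the next correction is computed from these data, the errors form a Markov chain whose transition law does not involve $f$. The chain forgets its starting point geometrically fast, so its entire bias can be simulated and subtracted.

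This argument works when $f$ is uniformly small. An outer iteration corrects or removes the letters where it is not. Weighting by $e^{-g}$ appears in interaction screening [11]. We thin instead of weighting, so that the noise also depends on the error alone.

### A. Testing with outliers

**Theorem III.3.** *There are absolute constants $c,C>0$ such that the following holds for every $\mathcal E$, every $0<\delta\le1/2$ and every $0\le\epsilon\le c\delta$. Put $d_*=Cd\log^C(N/\delta)$. Then (1) can be solved with*
$$O\Big(\frac{\sqrt N+N\epsilon+d_*}{\delta^2}+\frac{N\epsilon^2}{\delta^4}\Big) \tag{2}$$
*observations. If $\epsilon\le\delta^2/d_*$, and in particular if $\epsilon=0$, the test runs in polynomial time.*

For the uniform distribution alone ($\psi=0$) and small $\delta$, it is shown in [6] that every test needs
$$\Omega\Big(\frac{\sqrt N}{\delta^2}+\frac N{\log N}\Big(\frac\epsilon{\delta^2}+\frac{\epsilon^2}{\delta^4}\Big)\Big)$$
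observations. Together with part (i) below, this shows that (2) is the worst-case sample size for (1), up to logarithmic factors. Part (ii) shows that an efficient test needs some restriction on $\epsilon$.

**Proposition III.4.**

(i) *Let $d<N/2$ exceed an absolute constant, and let $\delta$ be below an absolute constant. For some $\mathcal E$, solving (1) with $\epsilon=0$ takes $\Omega(d/(\delta^2\log^3d))$ observations.*

(ii) *Fix $0<\epsilon<1/5$ and $\delta=1/5$. No randomized polynomial-time Turing machine solves (1) for all families unless $\mathrm{NP}\subset\mathrm{BPP}$.*

### B. Consequences

*1) Contingency tables:* Theorem III.3 covers every hierarchical log-linear model, decomposable or not. For example, absence of three-way interaction in a $k\times k\times k$ table can be tested in polynomial time from $\tilde O(k^2/\delta^2)$ observations.

*2) Unknown parameters at no cost:* If $d_*\le\sqrt N+N\epsilon$, then (2) is within a constant factor of the upper bound in [6] for a single known distribution.

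*3) Thresholds:* The threshold in (13) below depends only on $N$, $\delta$ and the sample size. It is valid for all $\theta\in\mathbb R^d$, however small the letter probabilities are.

### C. Why a new statistic is needed

The limit of the divergence statistic is not uniformly small under contamination. Take three letters, uniform $\pi$, $\psi=(0,1,M)$ and $\theta=-\log2$, and place the outliers on the third letter. If $\theta'\le-M^{-1/2}$, then $D(\mu\|\pi_{\theta'})\ge\epsilon\sqrt M-\log3$. Otherwise $\pi_{\theta'}(z_1)-\pi_{\theta'}(z_2)\le M^{-1/2}$, while $\mu(z_1)-\mu(z_2)\to(1-\epsilon)/3$. Pinsker's inequality gives, for every $\epsilon>0$,
$$\liminf_{M\to\infty}\ \inf_{\theta'}D(\mu\|\pi_{\theta'})\ge(1-\epsilon)^2/18 .$$

## IV. Conclusion and future work

Every exponential family on a finite alphabet admits an efficient goodness-of-fit test whose sample size is nearly optimal in the worst case. The sample costs of the unknown parameters and of the outliers add.

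The logarithmic factors are large: the proof of Theorem III.2 gives the exponent $21$, and a practical version would need a much smaller one. We also leave open how much corruption an efficient test can tolerate between order $1/d$ and a constant.

## Appendix

### A. Proof of Theorem III.2

Let $L=L_0+\log(N/(\eta\gamma))$, where $L_0$ is a large absolute constant on which the implied constants below do not depend. Set
$$a=\gamma L^{-5},\qquad\beta=\eta L^{-3},\qquad\Lambda=dL^2/\beta,\qquad n=\lceil\Lambda L^2/a^2\rceil .$$
Then $\log n=O(L)$. An event of probability $e^{-\Omega(L^2)}$ is called *negligible*. Each step uses fresh observations and is analyzed conditionally on the past.

A *batch from $\nu$* is a vector of independent Poisson counts with means $n\nu(z)$. Suppose that $\nu=tp+\nu_0$, where the function $0\le t\le4$ and the measure $\nu_0$ are known. Then a batch is obtained by thinning $\mathrm{Poisson}(4n)$ observations and simulating the part $\nu_0$.

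We use one matrix inequality. Let $0\le Y_i\le\Lambda I$ be adapted random $k\times k$ matrices with conditional means $\bar Y_i$. Then
$$\Pr\Big\{\lambda_{\max}\sum_i\big(\tfrac12\bar Y_i-Y_i\big)>t\Big\}\le ke^{-t/\Lambda}. \tag{3}$$
Indeed $\log\mathsf E[e^{-Y_i/\Lambda}\mid\text{past}]\le-\bar Y_i/(2\Lambda)$, so $\operatorname{tr}\exp(\sum_i(\frac12\bar Y_i-Y_i)/\Lambda)$ is a supermartingale by Lieb's theorem, as in [12].

#### 1) Integer coordinates

Lemma III.1 with $n$ observations gives $q$ with $H^2(p,q)\le\beta L^{-4}$. Let $A_0=\{q\ge\beta/N\}$ and $\varphi=(1,\psi)\mathbb I_{A_0}$. From $n$ more observations form
$$\Sigma=\sum_i\varphi(Z_i)\varphi(Z_i)^T,\qquad A_1=\{z\in A_0:\varphi(z)\varphi(z)^T\le\Sigma\}.$$
Among $n+1$ vectors in $\mathbb R^{d+1}$, at most $2(d+1)$ have leverage above $1/2$. Each of the others has its outer product dominated by the sum of the remaining $n$ outer products. By exchangeability, $\mathsf E\,p(A_0\setminus A_1)\le2(d+1)/n$.

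Every set $S$ satisfies $q(S)\le2p(S)+2H^2(p,q)$, and likewise with $p,q$ exchanged. So with probability $1-O(1/L)$ we have $q(A_1^c)=O(\beta)$, and also $p(Z_i)\ge1/(nNL)$ for all $i$. Put $\tilde\varphi=\Sigma^{-1/2}\varphi$, using the pseudoinverse. On $A_1$ we then have $\|\tilde\varphi\|\le1$ and $\log(p/q)=\vartheta^T\tilde\varphi$, where
$$\|\vartheta\|^2=\sum_{i:Z_i\in A_0}\log^2\frac{p(Z_i)}{q(Z_i)}=O(nL^2).$$

Let $x=(1,\lfloor n^3\tilde\varphi\rfloor)\in\mathbb Z^{d+2}$, and let $V$ be the space of functions on $A_1$ spanned by the coordinates of $x$. By changing $\log p$ by $O(n^{-2})$ on $A_1$, with $p(A_1)$ fixed, we can arrange that
$$p=qe^f\ \text{ on }A_1,\qquad f\in V .$$
We will use only $O(nL^4)$ further observations, so this change alters their joint law by $O(1/L)$ in total variation. We therefore assume it has been made. It leaves $H^2(p,q)=O(\beta L^{-4})$. From now on all measures are restricted to $A_1$.

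#### 2) Trimming

Write $\nu\preceq\nu'$ if $\|v\|_\nu\le\|v\|_{\nu'}$ for all $v\in V$. Call a measure $w$ *regular* if $|w|\le1$ and $v(z)^2\le\Lambda\|v\|_w^2$ for all $v\in V$ and all $z$ in its support.

Given a regular $w$, we restrict all functions to its support and regard $V$ as a subspace of $L^2(w)$, with orthogonal projection $P$. Let $k_z\in V$ represent evaluation at $z$, so that $\langle k_z,v\rangle_w=v(z)$. Then
$$\|k_z\|_w^2\le\Lambda,\qquad\sum_zw(z)\,k_z\otimes k_z=I,\qquad\sum_z\sigma(z)k_z=P(\sigma/w)$$
for every signed measure $\sigma$.

**Lemma A.1.** *Let $\tilde w$ be known with $|\tilde w|\le1$, let $X$ be a batch from $\nu$, and let $\hat\nu=X/n$. One can compute a regular $w\le\tilde w$ with $w\preceq8\hat\nu$ such that, outside a negligible event,*
$$|\tilde w-w|\le|(\tilde w-2\nu)_+|+O(\beta).$$

*Proof:* We first show that any measure $\omega$ with $|\omega|\le1$ becomes regular after deleting letters of total mass $O(\beta)$. This is the outlier removal of Dunagan and Vempala [13].

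Delete the letters of mass below $\beta/N$. Then repeatedly delete a letter whose current leverage $\ell(z)=\max\{v(z)^2:\|v\|_\omega\le1\}$ exceeds $\Lambda$. Let $U$ be the span of the surviving vectors $x(z)$. Let $\Theta$ be the determinant of $(N/\beta)\sum_z\omega(z)x(z)x(z)^T$, with the $x(z)$ written in a basis of the lattice $U\cap\mathbb Z^{d+2}$. By Cauchy–Binet, $\Theta\ge1$. Since the lattice has covolume at least one, $\Theta\le e^{O(dL)}$.

A deletion that preserves $U$ multiplies $\Theta$ by $1-\omega(z)\ell(z)\le e^{-\Lambda\omega(z)}$. At most $d+2$ deletions shrink $U$, and each of these has $\omega(z)=1/\ell(z)<1/\Lambda$. Such a deletion does not increase $\Theta$. To see this, extend a basis of the smaller lattice to the larger one. The old $\Theta$ is then the new one times $(N/\beta)\omega(z)j^2$ for a nonzero integer $j$. The total mass deleted is thus at most $\beta+O(dL/\Lambda)=O(\beta)$.

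For the analysis, apply this procedure to $\min(\tilde w,2\nu)$ to get a regular $w^*$. The batch $X$ dominates a batch from $w^*/2$. Apply (3) with $t=n/8$ to the matrices $k_z\otimes k_z$ of $w^*$, viewing Poisson counts as limits of Bernoulli sums. This gives $w^*\preceq8\hat\nu$ outside a negligible event.

The algorithm maximizes $|w|$, to within $O(\beta)$, subject to $0\le w\le\tilde w$ and $w\preceq8\hat\nu$. It then applies the deletion procedure. The bound follows because $w^*$ is feasible. To solve the program, set to zero each coordinate that cannot by itself reach $\beta/N$. The remaining feasible set contains a cube of side $\beta/N^2$, so the ellipsoid method applies. ∎

The next lemma uses matrix-exponential outlier scores, as in [14].

**Lemma A.2.** *Let $w$ be regular, and let $r=tp$ on its support with known $0\le t\le3$. Suppose that $|(r-3w)_+|\le\alpha$ for a known $\alpha>0$. From $n$ observations one can compute a function $0\le\kappa\le1$ such that $|(1-\kappa)w|\le\alpha$ and, outside a negligible event, $\kappa r\preceq30w$.*

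*Proof:* Thin the $i$th observation to obtain $Y_i$, which equals $z$ with probability $r(z)/3$ and is blank otherwise. Put $K_z=k_z\otimes k_z$, and let blanks contribute zero. Define recursively
$$S_i=\sum_{j\le i}\kappa_j(Y_j)K_{Y_j},\qquad M_i=e^{S_{i-1}/\Lambda},\qquad\kappa_i(z)=\mathbb I\{\operatorname{tr}(M_iK_z)\le\alpha^{-1}\operatorname{tr}M_i\}.$$
Let $\kappa=n^{-1}\sum_i\kappa_i$. Markov's inequality gives $w\{\kappa_i=0\}\le\alpha$, which proves the first claim.

Splitting $r\le3w+(r-3w)_+$ gives $\sum_zr(z)\kappa_i(z)\operatorname{tr}(M_iK_z)\le4\operatorname{tr}M_i$. The Golden–Thompson inequality and the bound $e^y\le1+2y$ on $[0,1]$ now give
$$\mathsf E\operatorname{tr}M_{i+1}\le(1+3/\Lambda)\,\mathsf E\operatorname{tr}M_i .$$
Hence $S_n\le4nI$ except with probability $(d+2)e^{-n/\Lambda}$. By (3), outside an event of the same probability,
$$\frac n6\sum_z\kappa(z)r(z)K_z\le S_n+nI\le5nI .\qquad∎$$

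#### 3) A pivotal estimator

Fix a regular $w$. For a measure $\nu$ on its support define
$$W(\nu)=G+\frac1n\sum_z\big(X_z-n\nu(z)\big)k_z,$$
where $X$ is a batch from $\nu$ and $G\sim\mathcal N(0,I/n)$ is an independent Gaussian vector in $V$. The Gaussian term makes the law of $W(\nu)$ Lipschitz in $\nu$, with a small constant.

**Lemma A.3.** *Let $\phi:V\to\mathbb R$ be 1-Lipschitz, and let $\omega\preceq32w$ have the same support as $w$.*

(i) *For all $\nu,\nu'$, we have $|\mathsf E\phi(W(\nu))-\mathsf E\phi(W(\nu'))|\le a\big(\sum(\nu-\nu')^2/\omega\big)^{1/2}$.*

(ii) *For $|t|\le n/\sqrt\Lambda$, we have $\log\mathsf E\,e^{t[\phi(W(\omega))-\mathsf E\phi(W(\omega))]}\le200t^2/n$.*

*Proof:* Let $\tilde\phi(v)=\mathsf E\phi(v+G)$, and put
$$e_z(v)=\tilde\phi(v+k_z/n)-\tilde\phi(v)-\langle\nabla\tilde\phi(v),k_z/n\rangle_w .$$
For $0\le s\le1$, let $R_{z,s}$ be the density of $G+sk_z/n$ with respect to the law of $G$. It has mean one and variance at most $e^{\Lambda/n}-1\le2\Lambda/n$. Moreover,
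$$e_z(v)=\frac1n\int_0^1\mathsf E\big[(\nabla\phi(v+G))(z)\,(R_{z,s}(G)-1)\big]\,ds .$$
The gradient is an element of $V$ with $\|\nabla\phi\|_\omega^2\le32$. By Cauchy–Schwarz,
$$\sum_z\omega(z)e_z(v)^2\le64\Lambda/n^3\qquad\text{for all }v. \tag{4}$$

For (i), differentiate $\mathsf E\phi(W(\cdot))$ along the segment from $\nu$ to $\nu'$. The derivative is $n\sum_z(\nu'-\nu)(z)\,\mathsf Ee_z(W-G)$. Now use (4), Cauchy–Schwarz and $8\sqrt{\Lambda/n}\le a$.

For (ii), Gaussian concentration conditionally on $X$ contributes $t^2/(2n)$. It remains to treat $F(X)=\tilde\phi(W-G)$. Let $\partial_zF$ be the increment of $F$ when $X_z$ increases by one. Then $|\partial_zF|\le\sqrt\Lambda/n$, and (4) gives $\sum_zn\omega(z)(\partial_zF)^2\le192/n$.

Let $X^s$ be a batch from $s\omega$, and put $F_s(y)=\mathsf EF(y+X^{1-s})$. By Jensen's inequality, $F_s$ obeys the same two bounds. Therefore
$$\frac d{ds}\mathsf Ee^{tF_s(X^s)}=\mathsf E\Big[e^{tF_s}\sum_zn\omega(z)\big(e^{t\partial_zF_s}-1-t\partial_zF_s\big)\Big]\le\frac{192t^2}n\,\mathsf Ee^{tF_s(X^s)} .$$
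Integrating over $s\in[0,1]$ finishes the proof. ∎

We will also use the following consequence of Cauchy–Schwarz. If $\omega\preceq32w$, then
$$\|P(\sigma/w)\|_w^2=\sup_{v\in V,\ \|v\|_w\le1}\Big(\sum\sigma v\Big)^2\le32\sum\sigma^2/\omega . \tag{5}$$

**Lemma A.4.** *Let $\rho=tp+\nu_0$ on the support of $w$, with known $0\le t\le3$ and $\nu_0$. Suppose that $\omega:=w+\rho\preceq32w$. From $\lceil L^2\rceil$ batches one can compute $h\in V$ with the following property. Fix any $u\in V$ with $|u|\le a$ pointwise, and put $\sigma=\rho-we^u$ and $\Delta^2=\sum\sigma^2/\omega$. Then*
$$h=u+P(\sigma/w)+\xi+\zeta$$
*for some $\xi,\zeta\in V$ with $|\xi|\le a$ pointwise and $\mathsf E\min(1,\|\zeta\|_w)\le O(a\Delta)+e^{-\Omega(L^2)}$.*

*Proof:* Write $\bar h=[h]_{2a}$. Starting from $h_0=0$, draw a batch $X$ from $\rho e^{-\bar h_j}$ and a fresh $G$, and set
$$h_{j+1}=P(\bar h_j-c_j)+\frac1n\sum_zX_zk_z+G=P\Big(\bar h_j+\frac\rho we^{-\bar h_j}-c_j\Big)+W(\rho e^{-\bar h_j}). \tag{6}$$
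The centering functions $c_j$ are chosen below. The output is $h=h_K$ with $K=\lceil L^2\rceil$.

Let $h_j^u$ be the chain (6) with $\rho$ replaced by $we^u$ and started at $u$. Let $\xi_j$ be this chain for $u=0$. It can be simulated without data. Write $\mathcal W$ for the Wasserstein distance, that is, the largest difference of expectations over 1-Lipschitz functions.

*Contraction.* On $[-2a,2a]$, the map $y\mapsto y+e^{u(z)-y}$ has slope $O(a)$, and $y\mapsto e^{u(z)-y}$ has slope $O(1)$. Apply Lemma A.3(i) with $\omega=w$. It follows that the transition laws of the chain $h^u$ from states $v$ and $v'$ are at $\mathcal W$-distance
$$O(a)\|v-v'\|_w\le\tfrac12\|v-v'\|_w . \tag{7}$$

*The pivot is uniformly small.* Given $c_0,\dots,c_{j-1}$, let $c_j$ be the average of $n$ independent simulated copies of $\bar\xi_j+e^{-\bar\xi_j}$. By Hoeffding's inequality, outside a negligible event, each $c_j$ is uniformly within $a/(2\sqrt\Lambda)$ of the corresponding expectation. Condition on such centering functions. Regularity then gives $|\mathsf E\xi_j(z)|\le a/2$ for all $j$ and $z$.

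For every 1-Lipschitz $\phi$ and $|t|\le n/\sqrt\Lambda$, we claim that
$$\log\mathsf E\,e^{t[\phi(\xi_j)-\mathsf E\phi(\xi_j)]}\le400t^2/n .$$
This is the usual induction for contracting chains [15]. The last transition contributes $200t^2/n$ by Lemma A.3(ii). By (7), the conditional mean is a $\frac12$-Lipschitz function of the previous state, so it contributes at most $100t^2/n$.

Take $\phi(v)=\pm v(z)/\sqrt\Lambda$ and $t=an/(1600\sqrt\Lambda)$, and apply a union bound. Outside a negligible event, $|\xi_j(z)|\le a$ for all $z$ and all $j\le K$.

*Pivotality.* Suppose that $h_j^u=u+\xi_j$ and $|\xi_j|\le a$. Then neither chain is clipped, and both draw their batch from $we^{-\xi_j}$. Since $Pu=u$, using the same randomness gives $h_{j+1}^u=u+\xi_{j+1}$. Hence
$$|h_K^u-u|\le a\ \text{ pointwise, outside a negligible event.} \tag{8}$$

*Comparison with the data.* Put $y_0=P(\sigma/w)$, so that $\|y_0\|_w=O(\Delta)$ by (5). From a common state $v$, the means of the transitions (6) under $\rho$ and under $we^u$ differ by
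$$y_0+P\big((\sigma/w)(e^{-\bar v}-1)\big).$$
The second term has norm $O(a\Delta)$ by (5). The two noise laws are at $\mathcal W$-distance $O(a\Delta)$ by Lemma A.3(i). Together with (7), this gives
$$\mathcal W(h_{j+1}-y_0,\,h^u_{j+1})\le O(a\Delta)+O(a)\big(\mathcal W(h_j-y_0,\,h_j^u)+\|y_0\|_w\big).$$
The initial distance is at most $a+O(\Delta)$. Hence $\mathcal W(h_K-y_0,h_K^u)\le O(a\Delta)+2^{-K}$.

Apply this bound to the function $\min(1,\operatorname{dist}(\cdot,\mathcal C))$, where $\mathcal C=\{v\in V:|v-u|\le a\}$, and use (8). ∎

#### 4) The iteration

The algorithm maintains a regular $w\le q$, a function $g\in V$ with $|g|\le1$ on the support of $w$, and a number $\Phi\le\beta$. Put $r=we^{f-g}$. Then $r=tp$ with the known factor $t=we^{-g}/q\le3$. We show that, for some $u,b\in V$ unknown to the algorithm,
$$f-g=u+b,\qquad|u|\le a,\qquad\|b\|_w^2\le\Phi,\qquad\|b\|_r^2\le250\Phi . \tag{9}$$
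We use the bound $f\le\log(N/\beta)=O(L)$ and the elementary inequality
$$y/(1-e^{-y})\le1+y_+ . \tag{10}$$

*Initialization.* Taking $y=f/2$ in (10) gives $\|f\|_p^2=O(L^2)H^2(p,q)=O(\beta L^{-2})$. Apply Lemma A.1 with $\tilde w=q$ and $\nu=p$. Since $|(q-2p)_+|=O(H^2(p,q))$, we get $|w|\ge1-O(\beta)$.

By Markov's inequality, $\|f\|_w^2\le8\|f\|_{\hat\nu}^2\le\beta$ with probability $1-O(L^{-2})$. This bound persists because $w$ only decreases. Also $we^f\le p$. So (9) holds with $g=u=0$, $b=f$ and $\Phi=\beta$.

*One round.* Let $c_0$ be a small absolute constant.

1. Obtain $\kappa$ from Lemma A.2 with $\alpha=250\Phi$.
2. Obtain $h$ from Lemma A.4 with $\rho=\kappa r+(1-\kappa)w$. Put $g'=g+h/64$.
3. Obtain $w'$ from Lemma A.1 with $\tilde w=\kappa w\,\mathbb I\{|g'|\le1\}$ and $\nu=\kappa r$. Put $\Phi'=(1-c_0/(128L))\Phi$.

We stop when $\Phi\le a^2/\Lambda$. There are $O(L^2)$ rounds, and $\Phi\ge e^{-O(L)}$ throughout. We now show that, with probability $1-O(L^{-3})$, a round preserves (9) and loses mass $O(\beta)$.

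Step 1 is justified because $r\le3w$ where $b\le1$, and $r\{b>1\}\le\|b\|_r^2$. It gives $\kappa r\preceq30w$. Hence $\omega=w+\rho\preceq32w$, as Step 2 requires.

In Step 2 we have $\sigma=\sigma_1+\sigma_2$, where
$$\sigma_1=\kappa we^u(e^b-1),\qquad\sigma_2=(1-\kappa)w(1-e^u).$$
Here $\sum\sigma_2^2/w=O(a^2\Phi)$. The measure $\sigma_1$ has the sign of $b$ and satisfies $|\sigma_1(z)|\le2|b(z)|\omega(z)$. Put
$$y=P(\sigma_1/w),\qquad J=\sum\sigma_1b=\langle b,y\rangle_w .$$
Then $0\le J\le2\|b\|_\omega^2\le64\Phi$ and $\sum\sigma_1^2/\omega\le2J$. It follows that $\Delta=O(\sqrt\Phi)$ and, by (5), that $\|y\|_w^2\le64J$.

Absorb $P(\sigma_2/w)$ into $\zeta$ and apply Markov's inequality in Lemma A.4. Since $a\le L^{-5}$, with probability $1-O(L^{-3})$ we get
$$h=u+y+\xi+\zeta,\qquad|\xi|\le a,\qquad\|\zeta\|_w\le L^{-2}\sqrt\Phi .$$
Thus $f-g'=u'+b'$, where $u'=(63u-\xi)/64$ satisfies $|u'|\le a$, and $b'=b-(y+\zeta)/64$. Expanding $\|b-y/64\|_w^2$ gives
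$$\|b'\|_w\le\sqrt{\Phi-J/64}+L^{-2}\sqrt\Phi . \tag{11}$$
In particular $\|b'\|_w^2\le1.1\Phi$.

Next, $b=f-g-u\le O(L)$, so (10) gives $\|b\|_{\kappa r}^2=O(LJ)$. Since $\kappa r\preceq30w$, it follows that $\|b'\|_{\kappa r}^2=O(LJ+L^{-4}\Phi)$.

The function $b'$ is determined before the batch of Step 3 is drawn, and $b'(z)^2\le\Lambda\|b'\|_w^2$. The Poisson Chernoff bound therefore gives $\|b'\|_{\hat\nu}^2\le2\|b'\|_{\kappa r}^2+a^2\|b'\|_w^2$ outside a negligible event. Since $w'\preceq8\hat\nu$,
$$\|b'\|_{w'}^2=O(LJ+L^{-4}\Phi). \tag{12}$$

If $J<c_0\Phi/L$, then (12) gives $\|b'\|_{w'}^2\le\Phi/2$ for small $c_0$. Otherwise (11) and $w'\le w$ give $\|b'\|_{w'}^2\le\Phi'$. In both cases the first norm bound in (9) is preserved.

For the second, $|g|,|g'|\le1$ on the new support, so $r'=w'e^{f-g'}\le e^2\kappa r$. Hence $\|b'\|_{r'}^2\le33e^2\Phi\le250\Phi'$.

The mass lost in the round is at most
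$$|(1-\kappa)w|+w\{|g'|>1\}+|(\tilde w-2\kappa r)_+|+O(\beta).$$
The first term is at most $250\Phi$. The second is at most $4\|f-b'\|_w^2=O(\beta)$. The third is at most $w\{b<-1/2\}\le4\Phi$. So the loss is $O(\beta)$.

*Output.* Return the support $A$ of the final $w$, and $\hat p=qe^g$. Regularity and $\Phi\le a^2/\Lambda$ give $|b|\le a$. For the original $p$ we therefore have, on $A$,
$$|\log(\hat p/p)|\le2a+O(n^{-2})\le\gamma .$$
Also $q(A^c)\le1-|w|=O(L^2\beta)$, so $p(A^c)=O(\eta/L)\le\eta$.

The total failure probability is $0.01+O(1/L)$. The expected number of observations is $O(nL^4)=O(dL^{21}/(\eta\gamma^2))$, and we abort in the negligible event that twice the expected number is needed. Every step runs in polynomial time. ∎

### B. Proof of Theorem III.3

Let $c$ be a small absolute constant, and let $n$ be a large constant multiple of the expression in (2). Under $\mathcal H_0^\epsilon$, fix $p\in\mathcal E$ with $\mathrm{TV}(\mu,p)\le\epsilon$. Let $m_2$ be the sample size of Theorem III.2 for $\gamma=1/2$ and $\eta=c\delta$, and let $m_1=\lfloor d_*/(200\delta^2)\rfloor$. For large $C$ we have $m_1\ge m_2$. The three stages below use independent samples.

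#### 1) Fitting

From $m_1$ observations we find $q\in\mathcal E$ with the following property. Under $\mathcal H_0^\epsilon$, with probability at least $0.98$, there are distributions $\nu,\nu'$ with
$$\mathrm{TV}(p,\nu)\le3\epsilon,\qquad H(\nu,\nu')\le c\delta,\qquad\mathrm{TV}(\nu',q)\le3\epsilon .$$
In particular $\mathrm{TV}(p,q)\le7c\delta$.

If $\epsilon\le\delta^2/d_*$, the sample can be coupled to agree with a sample from $p$ with probability at least $0.99$. Lemma III.1(ii) then suffices, with $\nu=p$ and $\nu'=q$.

Otherwise, Lemma III.1(i) gives an $\epsilon$-net of $\mathcal E$ of size $e^{O(d\log(m_1N))}$. Surround each net point by its TV-ball of radius $2\epsilon$. Two convex sets of distributions at $H$-distance at least $c\delta$ admit a test with both errors at most $e^{-m_1c^2\delta^2/2}$ [16, Ch. 16]. Run this test for every such pair of balls. Let $q$ be the center of a ball that never loses, or any net point if there is none. With probability at least $0.98$, the ball around the net point nearest $p$ never loses, since it contains $\mu$. It was then not compared with the chosen ball, which provides $\nu$ and $\nu'$.

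If $n\ge400N/\delta^2$, accept exactly when the empirical distribution $\Gamma^n$ of $n$ new observations satisfies $\mathrm{TV}(\Gamma^n,q)\le\delta/2$. This solves (1), because $\mathsf E\,\mathrm{TV}(\Gamma^n,\mu)\le\frac12\sqrt{N/n}\le\delta/40$. From now on let $\lambda=n/N<400/\delta^2$.

#### 2) Screening

We form a list $\mathcal B$ of sets that may be ignored. If $\lambda\ge1$, let $\mathcal B=\{\emptyset\}$ and $t=0$.

If $\lambda<1$, draw $m_2$ observations. Run the algorithm of Theorem III.2, with a common random seed, on every string that differs from them in at most $100\epsilon m_2$ places. Each run gives a set
$$B=A^c\cup\{z\in A:\hat p(z)>4q(z)\},$$
which we put in $\mathcal B$ if $q(B)\le\delta/2$. The list has at most $e^t$ members, where
$$t=100\epsilon m_2\log(m_2N+1)\le\epsilon d_*/\delta .$$
When $\epsilon\le\delta^2/d_*$ there is only one run, so the whole test takes polynomial time.

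Under $\mathcal H_0^\epsilon$, couple the observations with a sample from $p$. By Markov's inequality, that sample is among the strings with probability at least $0.99$. When its run succeeds, its set $B$ satisfies $p\le7q$ off $B$, and $B\subset A^c\cup\{p>2q\}$. Thus $q(B)\le c\delta+2\mathrm{TV}(p,q)\le\delta/2$, and $B\in\mathcal B$.

#### 3) The statistic

As in [17], split each letter $z$ at random into $\lceil Nq(z)\rceil$ equally likely parts. Distances and likelihood ratios are unchanged. There are now at most $2N$ letters, and $q\le1/N$.

Let $U_z$ be the difference between a Poisson count of the data with mean $n\mu(z)$ and a simulated Poisson count with mean $nq(z)$. Let $U_z'$ be an independent copy. With probability at least $0.99$, this takes at most $4n$ observations. Put $R=\lceil8\sqrt{1+\lambda}\rceil$ and $Y_z=[U_z]_R\,[U_z']_{R^2}$. We accept if and only if some $B\in\mathcal B$ satisfies
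$$S(B):=\sum_{z\notin B}Y_z\le\tau:=\frac{n^2\delta^2}{2048N}. \tag{13}$$

*Moments.* The variable $U_z$ has mean $\Delta_z=n(\mu-q)(z)$ and variance $v_z\le2nq(z)+|\Delta_z|$. For an integer $r\ge R$, put $s_r=\min(|\Delta_z|,r)$.

As a function of $\Delta_z$, the mean of $[U_z]_r$ vanishes at zero and has derivative $\Pr\{-r\le U_z<r\}$. By Chebyshev's inequality, this derivative is at least $1/2$ when $|\Delta_z|\le r/2$. So the mean has the sign of $\Delta_z$ and modulus between $s_r/4$ and $s_r$. Therefore
$$s_Rs_{R^2}/16\le M_z:=\mathsf EY_z\le s_Rs_{R^2}\le\min(\Delta_z^2,R|\Delta_z|). \tag{14}$$

The variance of $[U_z]_r$ is at most $v_z$. If $|\Delta_z|\ge2r$, it is also at most $16r^2v_z/\Delta_z^2$, again by Chebyshev's inequality. Hence it is at most $4v_zs_r/|\Delta_z|$ whenever $\Delta_z\ne0$.

Expand the variance of the product $Y_z$. The two terms containing a squared mean are $O(R^2s_Rs_{R^2})$. The product of the two variances is at most $9(nq(z))^2$ if $|\Delta_z|\le nq(z)$, and at most $144s_Rs_{R^2}$ otherwise. Thus
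$$\operatorname{Var}Y_z\le9\lambda nq(z)+O(R^2M_z).$$

*Deviations.* Let $M(B)=\sum_{z\notin B}M_z$. With probability at least $0.95$, all $B\in\mathcal B$ satisfy
$$|S(B)-M(B)|\le\tfrac12M(B)+O\Big(\sqrt{\lambda n(1+\delta t)}+R^2(1+t)\Big). \tag{15}$$
For $\lambda\ge1$ this is Chebyshev's inequality.

For $\lambda<1$, the $Y_z$ are bounded by an absolute constant. Let $T=\{z:M_z\le\lambda nq(z)\}$. Write $S(B)-M(B)$ as the centered sum over $T$, minus that over $T\cap B$, plus that over $T^c\setminus B$. These three sums have variances $O(\lambda n)$, $O(\lambda n\delta)$ and $O(M(B))$. The first does not depend on $B$. Bernstein's inequality, with a union bound for the other two, gives (15).

The last term in (15) is at most $\tau/4$. This is because $n\delta^2$ exceeds a large multiple of both $\sqrt N$ and $N\epsilon+d_*\ge\sqrt{N\delta t}$.

*The alternative.* Since $q\in\mathcal E$, every $B\in\mathcal B$ satisfies $\sum_{z\notin B}(-\Delta_z)_+\ge n\delta/2$. The letters contributing to this sum have $|\Delta_z|\le\lambda\le R^2$. Separate them according to whether $|\Delta_z|\le R$. By (14), Cauchy–Schwarz and $\sqrt\lambda\,\delta\le20$,
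$$M(B)\ge\frac1{16}\min\Big(\frac{(n\delta/4)^2}{2N},\frac{Rn\delta}4\Big)=4\tau .$$
So the test rejects whenever (15) holds.

*The null.* Take $B=\emptyset$ if $\lambda\ge1$, and the set from the successful run otherwise. Let a bar denote the pointwise minimum with $7q$. Then $\mu-q=x+y$, where
$$x=\bar\nu-\bar\nu',\qquad y=(\mu-p)+(\bar p-\bar\nu)+(\bar\nu'-q)+(p-7q)_+ .$$
We have $\sum x^2\le28H^2(\nu,\nu')/N$. The first three parts of $y$ have $\ell_1$ norm $O(\epsilon)$.

If $\lambda<1$, the fourth part vanishes off $B$. If $\lambda\ge1$, its mass is at most $O(\epsilon)+|(\nu-7\nu')_+|=O(\epsilon+c^2\delta^2)$, and $R=O(\lambda)$. In both cases (14) gives
$$M(B)\le\sum_{z\notin B}\big(4n^2x(z)^2+2Rn|y(z)|\big)=O(c^2\lambda n\delta^2+Rn\epsilon)\le\tau/2 .$$
The last step holds because $c$ is small and $\lambda$ exceeds a large multiple of $\epsilon/\delta^2+\epsilon^2/\delta^4$. So the test accepts whenever (15) holds. The failure probabilities sum to less than $1/4$. ∎

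### C. Proof of Proposition III.4

*Proof of part (i):* We use moment matching [18], as in the lower bound for an orthant in [19]. Let $J=\lceil4\log_2d\rceil$ and
$$Q(y)=y(y^2-1)\prod_{j\le J}\Big(1-\frac y{2j^2}\Big).$$
The weights $1/Q'(y)$ at the roots of $Q$ annihilate all polynomials of degree at most $J$. The weight is $-1$ at $0$, positive at $1$, and at least $1/5$ at $-1$. At the other roots,
$$|Q'(2j^2)|=(4j^4-1)\frac{(J-j)!\,(J+j)!}{2(J!)^2}\ge\frac{4j^4-1}2 .$$
Normalize the negative and positive parts to obtain laws $P_0$ and $P_1$. They share their first $J$ moments and have mean at most $3$. The law $P_0$ lives on $[0,2J^2]$, and $P_1\{-1\}\ge1/10$.

Let $n$ be a small constant times $d/(\delta^2J^3)$, and let $\varrho=1/(1000n)$. On the letters $0,1,\dots,d,1',\dots,d'$, take the $d$-parameter family defined by
$$p(i')=p(0)\,\frac\varrho d\Big(\frac{p(0)}{d\,p(i)}\Big)^M,$$
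with $M$ large. Splitting the letter $0$ evenly gives exactly $N$ letters.

Draw $y_1,\dots,y_d$ independently from $P_0$ or from $P_1$. Put $w(0)=1$ and $w(i)=(1+70\delta y_i)/d$. Under $P_0$, define $w(i')$ by the formula above, so that $\sum_iw(i')\le\varrho$. Under $P_1$, put $w(i')=0$. Let $\mu=w/|w|$, which lies in $\mathcal E$ under $P_0$.

Under $P_1$, with probability tending to one as $d\to\infty$, we have $|w|\le3$ and the set $I=\{i:y_i=-1\}$ has at least $d/20$ elements. Suppose that $p\in\mathcal E$ and $\mathrm{TV}(p,\mu)<\delta$. Then $p(0)\ge\mu(0)-\delta\ge1/4$. For large $M$, the condition $p(i')\le1$ forces $p(i)\ge(1-\delta)p(0)/d$. Hence
$$p(I)-\mu(I)\ge\tfrac1{20}(70\delta/3-2\delta)>\delta,$$
a contradiction. So $\mathcal H_1^\delta$ holds.

Poisson counts with means $2nw$ supply $n$ observations from $\mu$ with high probability. Put $\lambda=2n/d$, and let $\mathrm{Poi}_\lambda$ be the Poisson mass function. Expand the identity
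$$\sum_k\frac{\mathrm{Poi}_{\lambda(1+s)}(k)\,\mathrm{Poi}_{\lambda(1+s')}(k)}{\mathrm{Poi}_\lambda(k)}=e^{\lambda ss'}$$
in a power series. It bounds the squared $\ell_1$ distance between the two laws of the count of letter $i$ by
$$4\sum_{j>J}\frac{\big(4\lambda(70\delta)^2J^4\big)^j}{j!}\le4\cdot2^{-J}.$$
The two laws of the whole count vector are therefore within $1/d+2n\varrho$ in total variation. No test can have both errors at most $1/4$. ∎

*Proof of part (ii):* By [20], given $K$ points $x_i$ with labels $y_i=\pm1$, it is NP-hard to distinguish the following cases: some halfspace agrees with a fraction $1-\epsilon/2$ of the labels, or none agrees with more than $3/5$.

Take the alphabet $\{1,\dots,K\}\times\{\pm1\}$ and the family $p(i,y)\propto\exp(\alpha_i+y(\theta_0+\theta^Tx_i))$. Let $\mu$ be uniform on the pairs $(i,y_i)$, so that it is easy to sample.

In the first case, scaling up $(\theta_0,\theta)$ while keeping the marginal of $i$ uniform shows that $\mathcal H_0^\epsilon$ holds. In the second case, every member $p$ has $p(i,y_i)\le p(i,-y_i)$ for at least $2K/5$ indices. Each such index contributes at least $1/K$ to $\|\mu-p\|_1$, so $\mathcal H_1^{1/5}$ holds. ∎
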